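# A descent hybrid Polak–Ribière–Polyak method converges for almost every coercive C³ function, but not for all

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid conjugate gradient method HCPRP of Babaie-Kafaki and Ghanbari is known to satisfy $\liminf\|g_k\|=0$ under an Armijo-type line search, provided that the slopes $g_{k+1}^Td_k$ stay bounded above. We show that this hypothesis can be deleted for almost every coercive $C^3$ objective function, in the sense of prevalence, with no change to the method or its line search. The proof rests on a structure theorem for failing runs on $C^2$ functions with a bounded level set. For every such function, the structure theorem also shows that subexponential growth of the slopes suffices, and that an arbitrarily small shift of the method's switching threshold makes the hypothesis unnecessary. The hypothesis cannot be deleted for all functions. For every admissible choice of parameters, the method fails on some coercive $C^\infty$ function of two variables. If the backtracking factor exceeds $1/2$, it fails on a strongly convex one, from an open set of starting points.

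**Mathematics Subject Classification.** 90C53, 49M37, 65K05.

**Keywords.** Unconstrained optimization, conjugate gradient method, line search, global convergence, jamming, prevalence.

## 1. Introduction

Consider the unconstrained optimization problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
with a continuously differentiable objective function. Conjugate gradient (CG) methods for (1.1) keep only a few vectors in memory. Their iterations take the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.2}$$
where $g_k=\nabla f(x_k)$ and $\alpha_k$ comes from a line search. Such a method is called globally convergent if
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{1.3}$$

Polak, Ribière [10] and Polyak [11] (PRP) chose
$$\beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad y_k=g_{k+1}-g_k.$$
Powell [12] showed that the PRP method can violate (1.3), and Diao [3] recently gave counterexamples for a class of related methods under arbitrary strong Wolfe constants. Convergence can be restored by truncating the parameter, as in Gilbert and Nocedal [5], or by restricting the steps, as in Grippo and Lucidi [6].

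Other variants build descent into the direction. Zhang, Zhou and Li [14] (ZZL) added a third term and proved (1.3) under an Armijo-type line search; see also [8]. Yu, Guan and Li [13] subtracted a correction from $\beta_k^{PRP}$, and Li, Feng and Liu [9] proved convergence of that method under modified line searches. Babaie-Kafaki and Ghanbari [1] combined the ZZL direction with the self-adjusting correction of Dong, Liu and He [4]. For the resulting HCPRP method they proved (1.3) under the line search of [14], assuming a bounded level set, a Lipschitz gradient, and
$$p_k:=\max\{g_{k+1}^Td_k,0\}\le\Gamma,\qquad\forall k\ge0,\tag{1.4}$$
for some constant $\Gamma$ [1, Theorem 2.6]. Condition (1.4) concerns the whole run, and the line search does not enforce it. We know of no later result that weakens it for this method.

Here we study what happens without (1.4). The main result, Theorem 2.6, is that the unmodified method satisfies (1.3) for almost every coercive $C^3$ function. It is derived from Theorem 2.4, which says that a failing run on a $C^2$ function with a bounded level set must collapse onto a line, at a point where the Hessian satisfies an extra equation. For all such functions, Corollary 2.5 relaxes (1.4) to an exponential bound, and removes it if the switching threshold is positive. Theorem 3.1 shows that the unmodified method has exceptional functions for all parameter values.

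Section 2 contains the convergence analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Global convergence of the hybrid method

Fix $t>\frac14$ and put
$$\xi_k=\frac{\beta_k^{PRP}p_k}{\|g_{k+1}\|^2},\qquad\beta_k=\beta_k^{PRP}(1-t\xi_k).$$
For a threshold $\tau\in[0,1)$, let $d_0=-g_0$ and
$$d_{k+1}=\begin{cases}-g_{k+1}+\beta_kd_k,&g_{k+1}^Ty_k\ge\tau\|g_{k+1}\|\|y_k\|\quad\text{(type C)},\\[1mm]-g_{k+1}+\beta_k^{PRP}d_k-\dfrac{g_{k+1}^Td_k}{\|g_k\|^2}\,y_k,&\text{otherwise}\quad\text{(type Z)}.\end{cases}\tag{2.1}$$
The HCPRP method of [1] is the case $\tau=0$.

A direction of type Z satisfies $-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2$. One of type C satisfies $-g_{k+1}^Td_{k+1}\ge\|g_{k+1}\|^2$ if $p_k=0$, and
$$-g_{k+1}^Td_{k+1}=(1-\xi_k+t\xi_k^2)\|g_{k+1}\|^2\quad\text{if }p_k>0.\tag{2.2}$$
As in [1, Theorem 2.1], this gives the sufficient descent condition
$$-g_k^Td_k\ge\mu\|g_k\|^2,\qquad\mu=1-\frac1{4t}.\tag{2.3}$$

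**Assumption 2.1.** The function $f$ belongs to $C^1(\mathbb R^n)$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Line search 2.2** ([14]). Fix $\rho,\delta\in(0,1)$. Try $\alpha=1,\rho,\rho^2,\dots$ in turn, and let $\alpha_k$ be the first value with
$$f(x_k+\alpha d_k)\le f(x_k)-\delta\alpha^2\|d_k\|^2.$$

This line search is used throughout, and it terminates by (2.3). A run that reaches $g_k=0$ stops and is regarded as satisfying (1.3). We say that a run *fails* if it violates (1.3). We write
$$D_k=\|d_k\|,\quad u_k=d_k/D_k,\quad s_k=\alpha_kD_k,\quad c_k=-g_k^Tu_k>0,\quad e_k=g_{k+1}^Tu_k.$$
Thus $s_k$ is the length of the step, and $-c_k$ and $e_k$ are the slopes at its two ends. The line through $x_k$ and $x_{k+1}$ is denoted by $\ell_k$. In a failing run under Assumption 2.1, there are constants with $0<\varepsilon\le\|g_k\|\le\gamma$ for all $k$.

The first lemma adapts the estimates of [1, 14].

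**Lemma 2.3.** *Suppose that Assumption 2.1 holds and that a run of (2.1) fails. Then $s_k\to0$, $y_k\to0$, $c_k\to0$, $D_k\to\infty$, and*
$$\limsup_{k\to\infty}\|y_k\|^2p_k>0.\tag{2.4}$$

*Proof.* The line search gives $x_k\in\Omega$ and $\sum s_k^2<\infty$. Since $\nabla f$ is uniformly continuous on bounded sets, $y_k\to0$. By (2.3), $D_k\ge\mu\varepsilon$, so $\alpha_k\to0$. Hence, for large $k$, the step of length $s_k/\rho$ was tried and rejected. By the mean-value theorem,
$$c_k\le\delta s_k/\rho+\|\nabla f(\zeta_k)-g_k\|$$
for some $\zeta_k$ with $\|\zeta_k-x_k\|\le s_k/\rho$. Therefore $c_k\to0$, and (2.3) gives $D_k\ge\mu\varepsilon^2/c_k\to\infty$.

For both types of direction, the Cauchy–Schwarz inequality yields
$$D_{k+1}\le\gamma+C\big(\|y_k\|+\|y_k\|^2p_k\big)D_k\tag{2.5}$$
with a constant $C$. There are infinitely many $k$ with $D_{k+1}\ge D_k$. Dividing (2.5) by $D_k$ at these indices gives (2.4). □

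For twice differentiable functions, failure takes a very special form.

**Theorem 2.4.** *Suppose that Assumption 2.1 holds and $f\in C^2(\mathbb R^n)$. Let*
$$L=\max_{x\in\Omega}\|\nabla^2f(x)\|,\qquad q=\max\Big\{1-\rho,\ \frac{L-2\delta}{L+2\delta}\Big\}\in(0,1).$$
*If a run of (2.1) fails, then the following statements hold.*

*(i) Only finitely many directions are of type Z.*

*(ii) The iterates converge to a point $\bar x$, with $\limsup\|x_k-\bar x\|^{1/k}\le q$. There is a unit vector $u$ such that*
$$\min_\pm\|u_k\pm u\|+\operatorname{dist}(\bar x,\ell_k)=O(\|x_{k+1}-\bar x\|^3).$$

*(iii) The gradient $\bar g=\nabla f(\bar x)\ne0$ and the Hessian $\bar H=\nabla^2f(\bar x)$ satisfy*
$$\bar g^Tu=0,\qquad\bar g^T\bar Hu=0,\qquad u^T\bar Hu\ge2\delta.\tag{2.6}$$

*(iv) $\limsup p_k^{1/k}\ge q^{-2}$.*

*(v) The threshold $\tau$ is zero.*

*Proof.* All indices below are large. Put $\lambda_k=u_k^T\nabla^2f(x_k)u_k$. We use repeatedly that $(x,v)\mapsto v^T\nabla^2f(x)v$ is uniformly continuous on bounded sets.

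*Step 1: basic estimates.* The length $s_k$ is accepted and $s_k/\rho$ is rejected. Taylor's theorem therefore gives
$$\rho c_k\le\big(\tfrac12\lambda_k+\delta+o(1)\big)s_k\le c_k,\qquad e_k=-c_k+(\lambda_k+o(1))s_k.\tag{2.7}$$
In particular, $c_k=O(s_k)$. Since $\|y_k\|=O(s_k)$ and $p_k\le\|y_k\|D_k$, inequality (2.5) becomes
$$D_{k+1}\le\gamma+C(s_kD_k+s_k^3D_k^2),\tag{2.8}$$
with a new constant $C$. As $D_{k+1}\to\infty$ and $s_k\to0$, it follows that
$$s_kD_k\to\infty.\tag{2.9}$$

Suppose that $d_{k+1}$ is of type C, and put $\theta_k=|\beta_k|D_k/D_{k+1}$. Then $|\theta_k-1|\le\gamma/D_{k+1}$, so $\beta_k\neq0$. Dividing (2.1) by $D_{k+1}$ and using (2.3), we obtain
$$\|u_{k+1}-\operatorname{sgn}(\beta_k)u_k\|\le\frac{2\gamma}{D_{k+1}}=O(c_{k+1}),\tag{2.10}$$
$$c_{k+1}=\frac{\|g_{k+1}\|^2}{D_{k+1}}-\theta_k\operatorname{sgn}(\beta_k)\,e_k.\tag{2.11}$$

*Step 2: proof of (i).* Suppose that infinitely many directions are of type Z. If $d_k$ is one of them, then $c_kD_k\le\gamma^2$, so $c_k/s_k=o(1)$ by (2.9). Thus (2.7) gives $\lambda_k\le-3\delta/2$. We claim that $\lambda_j\le-\delta$ for every $j$ from $k$ up to the next index of type Z.

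Assume that $\lambda_i\le-\delta$ and that $d_{i+1}$ is of type C, for $k\le i\le j$. By (2.7), $-e_i\ge c_i+\delta s_i/2$. Hence $p_i=0$ and $\beta_i=\beta_i^{PRP}>0$. Since $e_i\to0$, equation (2.11) gives
$$c_{i+1}\ge|e_i|+\frac{\varepsilon^2-\gamma|e_i|}{D_{i+1}}\ge c_i+\frac\delta2s_i.$$
Summing, $\sum_{i=k}^js_i\le2c_{j+1}/\delta$. Together with (2.10) and $c_i=O(s_i)$, this yields
$$\|x_{j+1}-x_k\|+\|u_{j+1}-u_k\|=O(c_{j+1}).$$
The right side is small uniformly in $j\ge k$, so $\lambda_{j+1}\le-\delta$. The claim follows by induction.

Consequently $\lambda_j\le-\delta$, and hence $p_j=0$, for all large $j$. This contradicts (2.4) and proves (i).

*Step 3: the slopes contract.* From now on all directions are of type C, so $\lambda_{k+1}-\lambda_k\to0$ by (2.10). Consider indices with $\lambda_k\ge\delta$. For these, (2.7) gives $s_k=O(c_k)$ and
$$|e_k|\le(Q(\lambda_k)+o(1))c_k,\qquad Q(\lambda)=\max\Big\{1-\frac{2\rho\lambda}{\lambda+2\delta},\ \frac{\lambda-2\delta}{\lambda+2\delta}\Big\}.$$
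Also $\lambda_{k+1}\ge0$, so $s_{k+1}=O(c_{k+1})$, and $c_{k+1}D_{k+1}\to\infty$ by (2.9). The first term on the right of (2.11) is therefore $o(c_{k+1})$. Hence
$$c_{k+1}\le(Q(\lambda_k)+o(1))c_k,\qquad\operatorname{sgn}\beta_k=-\operatorname{sgn}e_k.\tag{2.12}$$
Note that the maximum of $Q$ on $[\delta,L]$ is less than $1$.

By (2.4), $e_k>0$ for infinitely many $k$. At these indices, (2.7) gives
$$(\lambda_k+o(1))s_k>c_k\ge\big(\tfrac12\lambda_k+\delta+o(1)\big)s_k,$$
so $\lambda_k\ge2\delta-o(1)$. Fix one such large $k$. If $\lambda_i\ge\delta$ for $k\le i\le j$, then (2.12) gives $\sum_{i=k}^j(s_i+c_{i+1})=O(c_k)$, uniformly in $j$. So $x_{j+1}$ is within $O(c_k)$ of $x_k$, and $u_{j+1}$ is within $O(c_k)$ of $\pm u_k$. Thus $\lambda_{j+1}\ge\delta$. By induction, (2.12) holds for all large indices.

Define signs by $\varsigma_{k+1}=\varsigma_k\operatorname{sgn}\beta_k$, starting with $1$ at a large index. The geometric decay of $c_k$ shows that $x_k\to\bar x$, that $\|x_k-\bar x\|=O(c_k)$, and that $\varsigma_ku_k$ tends to a unit vector $u$. Moreover, $\bar g^Tu=0$ and $\lambda_k\to u^T\bar Hu\ge2\delta$. Since $Q\le q$ on $[2\delta,L]$,
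$$\limsup c_{k+1}/c_k\le q.\tag{2.13}$$

*Step 4: proof of (iii)–(v).* Directions of type C satisfy
$$0\le g_{k+1}^Ty_k/s_k=\varsigma_k\,\bar g^T\bar Hu+o(1).$$
By (2.12), $\varsigma_k$ changes sign whenever $e_k>0$, which happens infinitely often. Hence $\bar g^T\bar Hu=0$, and (iii) is proved.

Since $\|y_k\|/s_k\to\|\bar Hu\|>0$, the cosine of the angle between $g_{k+1}$ and $y_k$ tends to zero. This cosine is at least $\tau$, which proves (v). Statement (iv) follows from (2.4), (2.13) and $\|y_k\|=O(c_k)$.

*Step 5: proof of (ii).* By (2.8),
$$D_{k+1}\le\big(o(1)+C_1c_k^3D_k\big)D_k$$
for a constant $C_1$. Suppose that $C_1c_k^3D_k\le\frac12$ for some large $k$. Then $D_{k+1}\le D_k$. As $c_{k+1}\le c_k$, the supposition also holds at $k+1$, and by induction $D_k$ stays bounded. This is impossible, so $1/D_k=O(c_k^3)$.

Summing (2.10) now gives $\|\varsigma_ku_k-u\|=O(c_{k+1}^3)$. From $\bar x-x_{k+1}=\sum_{j>k}s_ju_j$ we get $\operatorname{dist}(\bar x,\ell_k)=O(c_{k+1}^4)$. Finally,
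$$c_k\le|\bar g^Tu_k|+O(\|x_k-\bar x\|)=O(c_{k+1}^3)+O(\|x_k-\bar x\|),$$
so $c_k=O(\|x_k-\bar x\|)$. With (2.13), this proves (ii). □

Lemma 2.3 and parts (iv) and (v) of Theorem 2.4 have the following immediate consequence.

**Corollary 2.5.** *Under Assumption 2.1, the method (2.1) satisfies (1.3) in each of the following cases:*

*(a) condition (1.4) holds;*

*(b) $f\in C^2(\mathbb R^n)$ and $\limsup p_k^{1/k}<q^{-2}$, in particular if $p_k$ grows subexponentially;*

*(c) $f\in C^2(\mathbb R^n)$ and $\tau>0$.*

Case (a) is [1, Theorem 2.6] without Lipschitz continuity. Case (c) assumes nothing about the run, and the method still reduces to PRP whenever $g_{k+1}^Td_k=0$.

Next we remove (1.4) for the original threshold $\tau=0$. Let $C_0^3$ be the Banach space of $C^3$ functions on $\mathbb R^n$ that vanish at infinity together with their derivatives up to order three. A Borel set $S\subset C_0^3$ is *shy* if some compactly supported Borel probability measure gives measure zero to every translate of $S$. The complement of a shy set is *prevalent*. This is the standard meaning of "almost every" in infinite dimensions, due to Christensen [2] and Hunt, Sauer and Yorke [7]. As is usual in that theory, the measure will be the law of a random series.

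**Theorem 2.6.** *There is a random function $h$, whose law is compactly supported in $C_0^3$ and depends only on $n$, with the following property. Let $t>\frac14$, $\rho,\delta\in(0,1)$, $\eta>0$ and $x_0\in\mathbb R^n$. Let $f\in C^3(\mathbb R^n)$ be coercive, that is, $f(x)\to\infty$ as $\|x\|\to\infty$. Then, with probability one, HCPRP applied to $f+\eta h$ from $x_0$ satisfies (1.3).*

*Consequently, for each such $f,t,\rho,\delta$, there is a prevalent set of $\varphi\in C_0^3$ for which HCPRP applied to $f+\varphi$ satisfies (1.3) from Lebesgue-almost every starting point.*

*Proof.* The idea is that, by Theorem 2.4(ii), the limiting line of a failing run is essentially fixed before the iterates come close to $\bar x$. A small random bump at $\bar x$ is then unlikely to produce the second equation in (2.6).

*Step 1: the random function.* Fix $\chi\in C^\infty(\mathbb R^n)$, equal to $1$ on $[-1,1]^n$ and to $0$ outside $[-2,2]^n$. For $m\ge1$, $r=2^{-m}$ and $z\in r\mathbb Z^n$ with $\|z\|\le m$, put
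$$h_{m,z}(x)=\tfrac12r^{3/2}\,\chi\Big(\frac{x-z}r\Big)\,(x-z)^TA_{m,z}(x-z).$$
The matrices $A_{m,z}$ are symmetric. All their entries on and above the diagonal are independent and uniform on $[-1,1]$.

For fixed $m$ the supports have bounded overlap, so $\sum_zh_{m,z}$ has $C^3$ norm $O(2^{-m/2})$. Hence $h=\sum_{m,z}h_{m,z}$ converges in $C_0^3$, uniformly in the coefficients. It is a continuous function on a compact product of intervals, so its law has compact support.

Put $F=f+\eta h$. All iterates lie in a deterministic ball $B$. On any fixed bounded set, the derivatives of $F$ up to order three have deterministic bounds, also when one term $h_{m,z}$ is omitted. The iterates are Borel functions of the perturbation and of $x_0$, so the events below are measurable.

*Step 2: uniform constants.* For an integer $M\geq1$, let $E_M$ be the event that the run on $F$ fails and that $\bar x,u$ from Theorem 2.4 satisfy, for all $k\ge0$,
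$$\|\nabla F(\bar x)\|\ge\frac1M,\qquad\|x_0-\bar x\|\ge\frac1M,\qquad\|x_k-\bar x\|\le Me^{-k/M},$$
$$\min_\pm\|u_k\pm u\|+\operatorname{dist}(\bar x,\ell_k)\le M\|x_{k+1}-\bar x\|^3.$$
The values $F(x_k)$ decrease strictly, so $x_k\ne\bar x$ for all $k$. By Theorem 2.4, every failing run therefore belongs to some $E_M$. It suffices to prove $\mathbb P(E_M)=0$.

Fix $M$, let $m$ be large, and put $r=2^{-m}$. The implied constants below do not depend on $m$, on $z$ or on the random coefficients. Put
$$Q_z=z+[-r/2,r/2]^n,\qquad S_z=z+[-2r,2r]^n.$$
Let $Z$ be the set of $z\in r\mathbb Z^n$ with $Q_z\cap B\ne\emptyset$ and $x_0\notin S_z$. For large $m$, all these points satisfy $\|z\|\le m$.

On $E_M$ we have $\bar x\in Q_z$ for some $z\in Z$. Let $x_{k+1}$ be the first iterate in $S_z$. Then $k<N$ for a deterministic $N=O(m)$. Since $\|x_{k+1}-\bar x\|=O(r)$, a suitable choice of the sign of $u$ gives
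$$\|u_k-u\|+\operatorname{dist}(\bar x,\ell_k)=O(r^3).\tag{2.14}$$

*Step 3: one cell and one line.* Fix $z\in Z$ and all coefficients except $A=A_{m,z}$. Then $G=F-\eta h_{m,z}$ is a fixed function. Fix also a line $\ell$ with unit direction $v$. Call $A$ *compatible with* $\ell$ if there are $\bar x\in Q_z$ and a unit vector $u$ such that

- (2.6) holds for $F$, and $\|\nabla F(\bar x)\|\ge1/M$;
- (2.14) holds with $v,\ell$ in place of $u_k,\ell_k$.

We claim that the compatible matrices lie in a set of probability $O(r)$.

Let $A$ be compatible, and let $\hat x$ be the projection of $\bar x$ on $\ell$. Since $\chi((x-z)/r)=1$ near $Q_z$,
$$\nabla F(\bar x)=\nabla G(\hat x)+O(r^{5/2}),\qquad\nabla^2F(\bar x)=\nabla^2G(\hat x)+\eta r^{3/2}A+O(r^3).$$
So (2.6) gives
$$\nabla G(\hat x)^Tv=O(r^{5/2}),\qquad v^T\nabla^2G(\hat x)v\ge2\delta-O(r^{3/2}),\tag{2.15}$$
$$\nabla G(\hat x)^T\nabla^2G(\hat x)v+\eta r^{3/2}\,\nabla G(\hat x)^TAv=O(r^{5/2}).\tag{2.16}$$

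Fix one compatible matrix $A'$, if there is any, with corresponding point $\hat x'$. The segment $[\hat x,\hat x']$ has length $O(r)$, so $v^T\nabla^2G\,v\ge\delta$ on it. The first relation in (2.15), at both endpoints, then gives $\|\hat x-\hat x'\|=O(r^{5/2})$. Subtracting the two instances of (2.16), we find
$$b^T(A-A')v=O(r),\qquad b=\nabla G(\hat x'),\qquad\|b\|\ge\frac1{2M}.$$
The matrix $\frac12(bv^T+vb^T)$ has Frobenius norm at least $\|b\|/\sqrt2$. Hence some independent entry of $A$ appears in $b^TAv$ with a coefficient of modulus at least $\|b\|/(\sqrt2\,n)$. Given the other entries, that entry is confined to an interval of length $O(r)$. This proves the claim.

*Step 4: counting cells and lines.* Keep $z$ and $G$ fixed. Define a *reference run* by applying the method to $G$ from $x_0$, but rejecting every trial point in $S_z$. It is well defined because $S_z$ is closed and $x_0\notin S_z$. It does not depend on $A$.

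Outside $S_z$ we have $F=G$. By induction, the true run and the reference run have the same $x_k,d_k$ as long as the true iterates $x_0,\dots,x_k$ lie outside $S_z$. Hence the line $\ell_k$ in (2.14) is one of the first $N$ lines of the reference run.

Let $\mathcal B_z$ be the event that one of the first $N$ line searches of the true run has a trial point in $S_z$. Before the first such trial, the run uses $F$ only outside $S_z$. So $\mathcal B_z$ does not depend on $A$ either. It contains $E_M\cap\{\bar x\in Q_z\}$. Step 3 and Fubini's theorem now give
$$\mathbb P\big(E_M\cap\{\bar x\in Q_z\}\big)\le O(Nr)\,\mathbb P(\mathcal B_z).$$

Consider one line search, starting at $x_j\in B$. A trial point that lies in some $S_z$, $z\in Z$, is at distance $O(1)$ from $x_j$. The trial lengths form a geometric sequence, so only $O(m)$ of these points are at distance at least $r$ from $x_j$. The remaining ones lie in a single ball of radius $r$. Thus the trial points of one line search meet $O(m)$ of these cubes, and $\sum_{z\in Z}\mathbb P(\mathcal B_z)=O(Nm)$. Therefore
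$$\mathbb P(E_M)=O(N^2mr)=O(m^32^{-m}).$$
Letting $m\to\infty$ proves the first assertion.

For the second, apply the first to $f+\varphi$, with arbitrary $\varphi\in C_0^3$ and $\eta=1$. By Fubini's theorem, almost surely the failing starting points for $f+\varphi+h$ form a Lebesgue null set. So the law of $h$ gives measure zero to every translate of the set of exceptional perturbations. □

## 3. Examples of jamming

In this section $\tau=0$. We show that Theorem 2.6 does not extend to all functions. For $\rho>\frac12$, it also cannot be replaced by a statement about every function and almost every starting point.

**Theorem 3.1.** *Let $t>\frac14$ and $\rho,\delta\in(0,1)$.*

*(i) If $\rho>\frac12$, there are a strongly convex $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient and a nonempty open set of starting points from which HCPRP fails.*

*(ii) If $\rho\le\frac12$, there are a coercive $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient and a starting point from which HCPRP fails.*

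Both examples are modifications of $f_\lambda(x)=\frac\lambda2\|x\|^2$, with $\lambda\ge2$. For a point $x$ with gradient $g=\lambda x$ and a descent direction $d$, put
$$c=-\frac{g^Td}{\|d\|},\qquad w=\frac{\|d\|}c,\qquad\nu=\frac c{\|g\|},\qquad V=w\nu^6.$$
If $x$ and $d$ are linearly independent, put also $T=(\|g\|^2-c^2)^{1/2}>0$ and $\kappa=c/T$.

After a step $\alpha$, the slope along $d/\|d\|$ is $\sigma c$, where $\sigma=\lambda\alpha w-1$. The step passes the test in Line search 2.2 exactly when
$$\sigma\le\bar\sigma:=\frac{\lambda-2\delta}{\lambda+2\delta}.$$
A subscript $+$ marks quantities at the next iteration, and $a\times b=a^{(1)}b^{(2)}-a^{(2)}b^{(1)}$.

**Lemma 3.2.** *Let $\sigma_-\in(0,1)$. There is $V^*\ge1$ with the following property. If $x,d$ are independent, $V\ge V^*$ and $\sigma\in[\sigma_-,1)$, then $x_+,d_+$ are independent and*
$$\xi=(1+\sigma)\,w\,\frac{\kappa^2}{1+\kappa^2}\,\frac{\sigma^2\kappa^2}{1+\sigma^2\kappa^2},\qquad\kappa_+=\frac{\omega}{\omega-1}\,\sigma\kappa,\qquad w_+=\omega(1+\kappa_+^{-2}),\tag{3.1}$$
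*where $\omega=1-\xi+t\xi^2$. Moreover,*
$$V_+\ge2V,\qquad\omega\ge13,\qquad2\le\frac{2t\xi^2-\xi}{\omega}\le3.\tag{3.2}$$
*If the iteration on $f_\lambda$ is continued from $(x,d)$ and every step has $\sigma\in[\sigma_-,1)$, then the gradients stay bounded away from zero.*

*Proof.* Direct computation gives
$$g_+^Ty=\sigma(1+\sigma)c^2>0,\qquad g_+^Td=\sigma c^2w,$$
$$\|g\|^2=T^2(1+\kappa^2),\qquad\|g_+\|^2=T^2(1+\sigma^2\kappa^2).$$
So $d_+$ is of type C, and the formula for $\xi$ follows. In particular,
$$\xi\ge\sigma_-^2w\nu^4\ge\sigma_-^2V.$$
For large $V^*$ we therefore have $t\xi>1$, hence $\beta<0$, and the last two statements in (3.2) hold.

By (2.2), $-g_+^Td_+=\omega\|g_+\|^2$ and $|\beta|\,g_+^Td=(\omega-1)\|g_+\|^2$. Also $|g_+\times d_+|=|\beta|\,T\|d\|\neq0$. These identities give the formulas for $\kappa_+$ and $w_+$.

Since $\kappa_+\ge\sigma\kappa$, we have $\nu_+\ge\sigma_-\nu$. Using $\omega\ge(t-\frac14)\xi^2$, we obtain
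$$V_+=\omega\nu_+^4\ge(t-\tfrac14)\sigma_-^8V^2\ge2V$$
for large $V^*$. Finally,
$$\frac{T_+^2}{T^2}=\frac{1+\sigma^2\kappa^2}{1+\kappa_+^2}\ge\Big(1-\frac1\omega\Big)^2\ge\Big(1-\frac1{V_+}\Big)^2.$$
As $V$ at least doubles at each step, $T$ stays bounded away from zero. So does $\|g\|\ge T$. □

*Proof of Theorem 3.1(i).* Choose $\lambda\geq2$ such that
$$\sigma_-:=\rho(1+\bar\sigma)-1>0,\qquad\lambda\rho^j\ne1+\bar\sigma\ \text{ for all }j\ge0.$$
This is possible because $\rho>\frac12$. On $f_\lambda$, whenever $w\ge1$, the first trial is rejected and the line search returns $\sigma\in(\sigma_-,\bar\sigma]$. Since $w\ge V$, Lemma 3.2 shows that the iteration on $f_\lambda$ fails from every independent pair with $V\ge V^*$. It remains to steer the method to such a pair.

On $f_\lambda$, the first step from $x_0=(-1,0)$ leads to $x_1=(a,0)$, with $a\in(\sigma_-,\bar\sigma)$. All tests in this line search are decided by strict inequalities. For large $\Lambda$, let $\psi$ be a convex $C^\infty$ function with bounded second derivative such that $\psi=0$ on $(-\infty,a-\Lambda^{-2}]$ and $\psi'(a)=\Lambda$. Then $0\le\psi(a)\le1/\Lambda$. Define
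$$f(x)=f_\lambda(x)+\psi(x^{(1)}).$$
For large $\Lambda$, the first line search on $f$ has the same outcome, again with strict inequalities.

Consider any step along the first axis that reverses the gradient, say $g_{k+1}=-\sigma g_k$ with $\sigma>0$. Then $g_{k+1}^Ty_k>0$ and
$$\xi_k=(1+\sigma)\frac{\|d_k\|}{\|g_k\|},\qquad\frac{\|d_{k+1}\|}{\|g_{k+1}\|}\ge(t-\tfrac14)\xi_k^2.\tag{3.3}$$
Thus $\xi_0\ge\Lambda/\lambda$, and $\|d_1\|/\|g_1\|\to\infty$ as $\Lambda\to\infty$.

By convexity, the acceptable step lengths from $x_1$ form an interval $(0,\bar s]$. They are characterized by
$$(\tfrac\lambda2+\delta)s^2-\lambda as\le\psi(a)-\psi(a-s),$$
whose right side lies in $[0,1/\Lambda]$. Hence $\bar s\ge(1+\bar\sigma)a$, and $\bar s\to(1+\bar\sigma)a$ as $\Lambda\to\infty$. Every step length in $[\rho\bar s,\bar s]$ therefore leads to $x_2=(-\sigma a,0)$ with $\sigma_-\le\sigma\le\bar\sigma+o(1)$. By (3.3), we can fix $\Lambda$ so large that $\|d_1\|>\bar s$ and every such step gives
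$$\|x_2\|<a-\Lambda^{-2},\qquad g_2^Ty_1>0,\qquad\beta_1<0,\qquad V_2>V^*.\tag{3.4}$$

Now let $x_0$ vary near $(-1,0)$. The step $\alpha_0$ is unchanged, while $d_1$ and $\bar s$ vary continuously. So $\alpha_1$ takes at most two values, each of which corresponds on the axis to a length in $[\rho\bar s,\bar s]$. Hence (3.4) persists.

If $x_0^{(2)}\ne0$, then $x_1=-ax_0$ is parallel to $d_0$, and
$$x_1\times d_1=x_1^{(2)}\psi'(x_1^{(1)})\ne0,\qquad x_2\times d_2=\beta_1\,x_1\times d_1\ne0.$$
We have $f\ge f_\lambda$ everywhere, with equality on the ball $\|x\|<a-\Lambda^{-2}$. The iterates on $f_\lambda$ decrease in norm. So from $(x_2,d_2)$ onward, the run on $f$ coincides with the iteration on $f_\lambda$, and it fails. □

*Proof of Theorem 3.1(ii).* Take $\lambda=6$ and $\sigma_-=\rho^2/4$. Then $\bar\sigma>\frac12$. A trial with $\sigma\in[\sigma_-,\frac14]$ is the one returned by the line search, because it is acceptable and all earlier trials have $1+\sigma>1/\rho\ge2$. We first find a pair $(x_1,d_1)$ from which every step on $f_\lambda$ is of this kind.

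Consider a $C^1$ family of independent pairs $(x,d)$, parametrized by a compact interval. Let $\partial$ denote the logarithmic derivative with respect to the parameter. Call the family *admissible* if
$$V\ge V^*,\qquad\kappa\le1,\qquad\partial w\ge0,\qquad\partial\kappa\ge0,$$
and $w$ increases over the interval by a factor of at least $\rho^{-2}$.

For an admissible family, choose $j\ge0$ such that $\lambda\rho^jw\in(\rho,1]$ at the left endpoint. At the right endpoint this quantity exceeds $2$. Hence, on a compact subinterval, $\sigma=\lambda\rho^jw-1$ increases from $\sigma_-$ to $\frac14$. We show that the next pairs form an admissible family over this subinterval.

There we have $\partial(1+\sigma)=\partial w$ and $\partial\sigma\ge2\,\partial w$. Put $Y=\partial\sigma+\partial\kappa\geq0$. By (3.1),
$$\partial\xi=2\,\partial w+\frac{2\,\partial\kappa}{1+\kappa^2}+\frac{2Y}{1+\sigma^2\kappa^2}\in\big[\tfrac32Y,\,4Y\big].$$
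By (3.2), $3Y\le\partial\omega\le12Y$. Therefore
$$\partial\kappa_+=Y-\frac{\partial\omega}{\omega-1}\in[0,Y],\qquad\partial w_+=\partial\omega-\frac{2\,\partial\kappa_+}{1+\kappa_+^2}\ge Y\ge\partial\sigma.$$
So $w_+$ increases by a factor of at least $1/(4\sigma_-)=\rho^{-2}$. Also $\kappa_+\le\kappa$ and $V_+\ge V^*$. Thus the new family is admissible.

Start with a fixed $x_1$ such that $\|g_1\|=1$, a fixed unit direction with $\kappa=1$, and $w\in[w_0,\rho^{-2}w_0]$, where $w_0\ge8V^*$. The nested subintervals have a common point. It gives a direction $d_1$ for which all steps on $f_\lambda$ have $\sigma\in[\sigma_-,\frac14]$. By Lemma 3.2, this iteration fails. Its iterates satisfy $\|x_k\|\le\|x_2\|\le\frac34\|x_1\|$ for $k\ge2$.

It remains to produce $(x_1,d_1)$ by a first step with $d_0=-g_0$. Put
$$v=-\frac{d_1+g_1}{\|d_1+g_1\|},\qquad e=g_1^Tv.$$
As $w_0\to\infty$, we have $e\to1/\sqrt2$ and $\|d_1+g_1\|\to\infty$. For $\eta>0$, take $x_0=x_1-\eta v$ and $g_0=-\eta v$. Then $g_1^Ty_0=1+\eta e>0$, and formula (2.1) returns $d_1$ provided that
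$$\frac{1+\eta e}{\eta}\Big(\frac{te(1+\eta e)}{\eta}-1\Big)=\|d_1+g_1\|.$$
The left side tends to infinity as $\eta\to0$, and at $\eta=\frac14\|x_1\|$ it is bounded independently of $w_0$. So for large $w_0$ there is a solution $\eta<\frac14\|x_1\|$. Some closed ball about $x_0$ then contains none of the points $x_k$, $k\ge1$.

Let $\psi\ge0$ be a $C^\infty$ function supported in this ball, with $\nabla\psi(x_0)=g_0-\lambda x_0$. Take $\psi(x_0)$ so large that $f=f_\lambda+\psi$ accepts $\alpha_0=1$. The first iteration on $f$ yields $(x_1,d_1)$. Values and gradients at the later iterates are those of $f_\lambda$, and rejected trials remain rejected because $\psi\ge0$. Hence the run on $f$ fails. □

## 4. Conclusions

Under the Armijo-type line search, the HCPRP method satisfies (1.3) without the slope bound (1.4) for almost every coercive $C^3$ function. For every $C^2$ function with a bounded level set, it is enough that the slopes grow subexponentially, or that the switching threshold is positive. With threshold zero, no choice of $t$, $\rho$ and $\delta$ makes the method convergent on all smooth coercive functions.

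As in the Armijo-type theorem of [1], the conclusion obtained is $\liminf\|g_k\|=0$, and convergence of the full gradient sequence is not claimed. Theorem 2.6 concerns $C^3$ perturbations and does not certify a prescribed function. The Wolfe line search has not been considered, and the numerical effect of a positive threshold has not been tested.
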